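# Warm-starting outer approximation from a distant problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which member of a parameterized family of convex mixed-integer nonlinear programs is the best one from which to warm-start outer approximation (OA). For sparse linear regression with $n$ features, parameterized by the cardinality bound, it can be one of the most distant members.

We consider any well-conditioned design, Gaussian noise and a true support of size $s=\lfloor\rho n\rfloor$. With high probability, every sequence of problems that includes the bound $s$ and uses no bound above $n-\sqrt n$ takes $e^{\Omega(\sqrt n)}$ iterations. Starting at the optimal support takes $e^{\Omega(n)}$ iterations. In contrast, if the noise is below an explicit constant level and the variable bounds are not too tight, solving the problem with bound $n-1$ and then the problem with bound $s$ takes at most $n+2$ iterations in total. Two problems can thus be far cheaper than one, because a warm start can supply cuts that OA would never generate for the target problem.

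## 1. Introduction

Outer approximation [5, 6] solves a convex mixed-integer nonlinear program (MINLP) by alternating between continuous subproblems and mixed-integer linear programs (MILPs) built from gradient cuts. Tamm, Eichfelder and Kronqvist [16] proposed carrying the linearization points from one problem of a parameterized sequence to the next. Under stability and uniqueness assumptions, they proved that one iteration suffices after a small change of the right-hand side.

Their analysis rests on consecutive problems being similar, and their experiments on sparse linear regression support that principle. Reusing cuts reduced the number of MILPs from 19037 to 243 when the ridge parameter varied. When the cardinality bound varied, the reduction was only from 1036 to 635.

This suggests two questions: "Is a similar problem the best one to warm-start from?" and "Can it pay to solve an unwanted problem only to obtain its cuts?" We answer them for the regression family of [16]. The main contributions are:

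I) A lower bound for all sequences of cardinality bounds and all four initialization rules of [16]. A sequence of polynomial cost that includes the true sparsity must include a bound of at least $n-O(\log n)$ (Theorem 9).

II) An exponential lower bound for OA started at the optimal support, even with $e^{c\sqrt n}$ cuts from nearby problems (Theorem 10).

III) A sequence of two problems that reaches the same target in $n+2$ iterations, together with the noise level up to which it succeeds (Theorems 12 and 13).

The closest earlier lower bounds for OA concern constructed instances. Fletcher and Leyffer [6] gave one on which every feasible integer point is visited. Hijazi, Bonami and Ouorou [8] gave a ball that requires $2^n$ cuts; see also [14]. Like the latter, we bound how much a single cut can remove. In their example every choice of linearization points is bad, so no warm start can help. In ours a set of $n+1$ points suffices, and the task is to show that OA cannot obtain a comparable set from any similar problem. Lower bounds for branch-and-bound on randomly perturbed instances are proved in [4].

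The big-$M$ model of sparse regression is studied in [1]. Bertsimas and Van Parys [2] apply OA to a different formulation, to which our lower bounds do not apply. Excluding supports by the loss from deleting one feature is a classical idea [9, 7]. What we add to it is that OA generates all of these bounds, in a reusable form, on one particular problem. Cut reuse across related problems is also studied in [12, 13]. We know of no earlier proof of a superpolynomial gain from first solving a distant problem.

Section 2 defines the problems and gives an example. Section 3 proves the lower bounds, Section 4 analyzes the distant warm start, and Section 5 concludes.

## 2. Problem formulation and background

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_0$ is the number of nonzero entries of $x$. For $T\subset[n]$, the vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. We also regard it as an element of $\mathbb R^T$.

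### 2.2. Parameterized sparse regression

Let $A\in\mathbb R^{N\times n}$ have full column rank, and put
$$f(x)=\tfrac12\|Ax-b\|^2,\qquad H=A^\top A,\qquad W=H^{-1}.$$
The unconstrained minimizer of $f$ is $\hat x$. The problem at *level* $\kappa$ is
$$\min\Big\{t \;\Big|\; f(x)\le t,\ -My\le x\le My,\ \sum_i y_i\le\kappa,\ y\in\{0,1\}^n\Big\}.$$
This is problem (SLR) of [16] with symmetric bounds and ridge parameter zero. Its optimal value $\phi(\kappa)$ is the minimum of $f$ over
$$\mathcal F_\kappa=\{x\mid \|x\|_0\le\kappa,\ \|x\|_\infty\le M\}.$$

**The random model.** Fix constants $\rho\in(0,1)$, $\sigma>0$, $0<\mu\le L$ and $1\le B<M$. Let $A$ be any matrix with $\mu I\preceq H\preceq LI$. Let $\beta$ be any vector whose support $S$ has size $s=\lfloor\rho n\rfloor$, with $1\le|\beta_i|\le B$ on $S$. The response is
$$b=A\beta+\sigma n^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,I_N).$$
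This scaling arises from a design with entries of order one, noise of constant variance and $N$ proportional to $n$, after division by $\sqrt N$.

Constants depend only on $\rho,\sigma,\mu,L,B,M$, and $n$ is assumed to be sufficiently large. "With high probability" means with probability tending to one, uniformly in $A$ and $\beta$.

### 2.3. Outer approximation algorithm

A linearization point $z$ gives the cut $\ell_z(x)\le t$, where
$$\ell_z(x)=f(z)+\nabla f(z)^\top(x-z)=f(x)-\tfrac12(x-z)^\top H(x-z).\tag{1}$$
For a finite *pool* $\mathcal X$ of such points, the MILP subproblem has the value
$$LB(\mathcal X,\kappa)=\min_{x\in\mathcal F_\kappa}\ \max_{z\in\mathcal X}\ell_z(x)\le\phi(\kappa).$$

We identify $y$ with its support $T$. Let $z_T$ minimize $f$ over the points of $[-M,M]^n$ supported in $T$. First-order optimality gives
$$\ell_{z_T}(x)\ge f(z_T)\quad\text{for all }x\in[-M,M]^n\text{ supported in }T.\tag{2}$$

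An *iteration* with support $T$ consists of three steps.

1. Add $z_T$ to $\mathcal X$.
2. If $|T|\le\kappa$, replace the upper bound $UB$ by $\min\{UB,f(z_T)\}$. Initially $UB=\infty$.
3. Solve the MILP. Stop if $LB\ge UB$, and otherwise continue with the support it returns.

We make two conventions where the subproblems have several solutions. First, the MILP returns a support of size exactly $\kappa$, which can always be arranged by adding indices. Other ties are broken arbitrarily. Second, a support inherited from a higher level may be infeasible. Every point of the box with that support then solves the feasibility subproblem, and we have chosen $z_T$.

By (2), OA stops if the MILP returns a support already used for the current problem.

The initialization rules of [16] are as follows.

- The *baseline* starts each problem with the cut at the solution of its continuous relaxation.
- *Restarting* keeps only the previous optimal support.
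- *Cut-tightening* and the *point-based* rule keep that support and the pool. They coincide here because $z_T$ does not depend on $\kappa$.

Under the last three rules, the first problem starts with an empty pool and any support whose size equals its level.

**Definition 1.** A pool $\mathcal X$ is a *certificate* for level $\kappa$ if $LB(\mathcal X,\kappa)=\phi(\kappa)$.

OA can stop only when its pool is a certificate.

### 2.4. Illustrative example

**Example 2.** Let $n=2h$, $A=I$, $M=1$ and $b_i=2^{-i}$. We solve the levels $1,\dots,n-1$ with cut-tightening. A support $U$ gives the cut function
$$\ell_{z_U}(x)=\sum_{i\notin U}\big(b_i^2/2-b_ix_i\big).$$

Take the levels in increasing order. Let $[h]\subset T\subsetneq[n]$, and let $x$ be the indicator vector of $T$. Any support $U\ne T$ used up to level $|T|$ omits an index of $T$. Each such index contributes at most $-4^{-h}/2$ to the sum, while the indices outside $T$ contribute less than $4^{-h}/6$ in total. Hence $\ell_{z_U}(x)<0$, and level $|T|$ cannot be finished without using $T$. At least $2^{n/2}-1$ iterations are needed.

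In decreasing order, the same problems take at most $3n-4$ iterations. This follows from Theorem 12 below, because $f(z_{[n]\setminus\{i\}})=4^{-i}/2>\phi(\kappa)$ whenever $i\le\kappa$.

The example relies on rapidly decaying coefficients and compares only two sequences. We now turn to the random model and to all sequences.

## 3. Theoretical results

### 3.1. Properties

The first lemma is a form of Maurey's empirical method [15].

**Lemma 3.** Let $\bar x\in[-M,M]^n$ have support $U$. Let $0<r\le M$ satisfy
$$\sum_i\min\{1,|\bar x_i|/r\}\le\kappa.\tag{3}$$
Then there is a random vector $\tilde x\in[-M,M]^n$, with $\tilde x_i\bar x_i\ge0$ for all $i$, that has the following properties.

(a) For all $z$ and all $a>0$,
$$\Pr\big(\ell_z(\tilde x)\ge\ell_z(\bar x)+a\big)\le\exp\Big(-\frac{2a^2}{r^2\|\nabla f(z)_U\|^2}\Big).$$
The right-hand side is read as zero if the denominator vanishes.

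(b) If $\sum_{z\in\mathcal X}\Pr(\ell_z(\tilde x)\ge\theta)<1/2$, then $LB(\mathcal X,\kappa)<\theta$.

*Proof.* Keep the entries with $|\bar x_i|\ge r$. Independently replace each other entry by $r\operatorname{sign}(\bar x_i)$ with probability $|\bar x_i|/r$, and by zero otherwise. Then $\mathbb E\tilde x=\bar x$, and (a) is Hoeffding's inequality [10].

If a sum of independent Bernoulli variables has an integer mean, that mean is a median [11]. By (3), we can add independent Bernoulli variables to $\|\tilde x\|_0$ until the mean is $\kappa$. Hence $\Pr(\tilde x\in\mathcal F_\kappa)\ge1/2$, and (b) follows by a union bound. ∎

**Lemma 4.** In Lemma 3, suppose also that $\nabla f(\bar x)_U=0$ and that $\Gamma:=\phi(\kappa)-f(\bar x)>0$. Then every certificate for level $\kappa$ has at least $\frac12\exp\big(4\Gamma/(Lr^2)\big)$ points.

*Proof.* Given $z$, let $q=(z-\bar x)^\top H(z-\bar x)$. By (1), $a:=\phi(\kappa)-\ell_z(\bar x)=\Gamma+q/2$, so $a^2\ge2\Gamma q$. Moreover,
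$$\|\nabla f(z)_U\|^2\le\|H(z-\bar x)\|^2\le Lq.$$
Apply Lemma 3 with $\theta=\phi(\kappa)$. ∎

Lemma 4 treats all linearization points alike, so it cannot give a large bound at level $s$ when a small certificate exists there. For that level we need the direction $v$ in part (d) of the next lemma.

Let $x^*$ minimize $f$ over all vectors supported in $S$, and put
$$g=\nabla f(x^*),\qquad R=[n]\setminus S,\qquad m=|R|,\qquad \omega=\sqrt{(\log n)/n}.$$
Note that $g_S=0$.

**Lemma 5.** There are constants $c,C>0$ such that the following hold with high probability.

(a) The vectors $\hat x-\beta$, $x^*-\beta$ and $g$ have maximum norm at most $C\omega$ and Euclidean norm at most $C$. No entry of $\hat x$ is zero, and
$$\big|f(x^*)-f(\hat x)-\tfrac12\sigma^2(1-\rho)\big|\le\omega.$$

(b) At least $n^{0.9}$ indices satisfy $|g_i|\ge c\omega$.

(c) For every integer $u$ with $\log n\le u\le m$, fewer than $u/2$ indices satisfy $|\hat x_i|\le cun^{-3/2}$. If also $u\le cn$, at least $2u$ indices satisfy $|\hat x_i|\le Cun^{-3/2}$.

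(d) There is a vector $v$ with
$$\|v\|_\infty\le1,\qquad\|Hv\|_\infty\le1,\qquad(Hv)_S=0,\qquad g^\top v\le-c\sqrt n.$$

*Proof.* Each assertion remains true when $c$ decreases or $C$ increases, so we treat them separately.

(a) The vectors $\sqrt n(\hat x-\beta)$, $\sqrt n(x^*-\beta)_S$ and $\sqrt n\,g_R$ are centered Gaussian. Their covariance matrices are $\sigma^2$ times
$$W,\qquad (H_{SS})^{-1},\qquad H_{RR}-H_{RS}(H_{SS})^{-1}H_{SR}=(W_{RR})^{-1}.$$
The first two matrices have eigenvalues in $[1/L,1/\mu]$, and the third has eigenvalues in $[\mu,L]$. Gaussian and chi-squared tail bounds give the norm estimates, and the entries of $\hat x$ are nonzero almost surely. Finally, $f(x^*)-f(\hat x)$ is distributed as $\sigma^2\chi^2_m/(2n)$, so Chebyshev's inequality gives the last estimate.

(b) In distribution, $\sqrt n\,g_R=\sigma\sqrt\mu\,\zeta+\zeta'$, where $\zeta$ is standard Gaussian and $\zeta'$ is independent of it. Given $\zeta'$, the entries are independent. Each has absolute value at least $\sigma\sqrt{0.1\mu\log n}$ with probability at least
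$$\Pr\big(\zeta_i\ge\sqrt{0.1\log n}\big)=n^{-0.05+o(1)}.$$
The conditional expected number of such entries is at least $n^{0.95+o(1)}$, and Chebyshev's inequality applies.

(c) In the same way, write $\sqrt n\,\hat x=\sqrt n\,\beta+\sigma L^{-1/2}\zeta+\zeta'$. Given $\zeta'$, the entries are independent and have densities at most $C_1:=\sqrt L/\sigma$. The expected number of entries in $[-cu/n,cu/n]$ is at most $2C_1cu\le u/4$ for small $c$. By the Chernoff bound, this number reaches $u/2$ with probability at most $e^{-u/12}$.

With high probability $\|\zeta'\|^2\le2\sigma^2n/\mu$. In that case $|\zeta_i'|$ is bounded by a constant for at least $m/2$ indices $i\in R$. For these indices, the conditional density of $\sqrt n\,\hat x_i$ on $[-1,1]$ is at least a positive constant. For large $C$ and $c\le1/C$, the expected number of entries in $[-Cu/n,Cu/n]$ is therefore at least $4u$ whenever $u\le cn$. This number falls below $2u$ with probability at most $e^{-u/2}$.

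Both failure probabilities sum to $o(1)$ over $u\ge\log n$.

(d) Let $Q\subset\mathbb R^R$ consist of the $m$ unit vectors and the $n$ rows of $W$ restricted to the columns in $R$. These vectors have norm at most $\Lambda=\max\{1,1/\mu\}$. Let $\Pi=\operatorname{conv}(\pm Q)$.

By Carathéodory's theorem, $\Pi$ is covered by at most $2^{4n}$ simplices, each spanned by the origin and $m$ points of $\pm Q$. By Hadamard's inequality, each has volume at most $\Lambda^m/m!$. The density of $\sqrt n\,\hat x_R$ is at most $C_1^m$, and $m\ge(1-\rho)n$. Hence
$$\Pr\big(\sqrt n\,\hat x_R\in cn\,\Pi\big)\le16^n\,\frac{(cnC_1\Lambda)^m}{m!}\le16^n\Big(\frac{e\,cC_1\Lambda}{1-\rho}\Big)^m,$$
which tends to zero for small $c$.

Outside this event, separation gives $p\in\mathbb R^R$ with $|q^\top p|\le1$ for all $q\in Q$ and $\hat x_R^\top p>c\sqrt n$. Extend $p$ by zeros and set $v=Wp$. The first three properties are immediate. Since $g=H(x^*-\hat x)$ and $x^*_R=0$, we also have $g^\top v=-\hat x_R^\top p$. ∎

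From now on, all statements about the random model are made on the event of Lemma 5. They therefore hold for pools and sequences chosen with full knowledge of the data. On this event, $x^*$ and $\hat x$ lie in the box. Their entries on $S$ have the signs of $\beta$ and absolute value at least $1/2$.

**Lemma 6.** Let $k\ge0$, $\|z\|_0\le s+k$ and $w=z-x^*$. Then
$$\|w_R\|_1\le\sqrt k\,\|w\|+\|w\|^2\qquad\text{and}\qquad f(z)\ge f(x^*)-C^2\omega^2k/\mu.$$
In particular, $\phi(s)=f(x^*)$.

*Proof.* Let $D=\{i\in S\mid z_i=0\}$. Then $|D|\le4\|w_S\|^2$, and $w_R$ has at most $k+|D|$ nonzero entries. Hence
$$\|w_R\|_1\le(\sqrt k+2\|w_S\|)\|w_R\|\le\sqrt k\,\|w\|+\|w\|^2.$$
Since $C\omega\le\mu/4$, it follows that
$$f(z)-f(x^*)\ge\tfrac\mu2\|w\|^2-C\omega\|w_R\|_1\ge\tfrac\mu4\|w\|^2-C\omega\sqrt k\,\|w\|.$$
Minimize the right-hand side over $\|w\|$. ∎

The next proposition is the central step. It gives one random point that survives any given cut at a sparse point with very high probability. The displacement along $v$ defeats the cuts taken near $x^*$, and the curvature of $f$ defeats the others.

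**Proposition 7.** There are constants $c_1,c_2>0$ and a random vector $\tilde x$ as in Lemma 3 for $\kappa=s$, with $\tilde x_i\beta_i\ge0$ for all $i$, such that
$$\Pr\big(\ell_z(\tilde x)\ge\phi(s)-c_1\sqrt n\big)\le\exp\big(-c_2(\sqrt n+\|z-x^*\|^2)\big)$$
whenever $\|z\|_0\le s+\sqrt n$. Consequently, a certificate for level $s$ made of such points has at least $\frac12e^{c_2\sqrt n}$ elements.

*Proof.* Fix $\eta>0$ with
$$\eta\le\tfrac14,\qquad\eta\le\tfrac12\rho(M-B),\qquad\eta\big(1+\tfrac1{2c}\big)\le\tfrac\mu4.$$
Let $\bar x=x^*+\eta v$. This point lies in the box and has the signs of $\beta$ on $S$. Also,
$$\|\bar x\|_1\le s(B+C\omega)+\eta n\le sM.$$
Thus Lemma 3 applies with $r=M$ and $\kappa=s$.

Let $w=z-x^*$, so that $\nabla f(z)=g+Hw$. By (1) and Lemma 5(d),
$$\ell_z(\bar x)=\ell_z(x^*)+\eta g^\top v+\eta w^\top Hv\le\phi(s)-\tfrac\mu2\|w\|^2-\eta c\sqrt n+\eta\|w_R\|_1.$$
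Lemma 6 gives
$$\|w_R\|_1\le n^{1/4}\|w\|+\|w\|^2\le\tfrac c2\sqrt n+\big(1+\tfrac1{2c}\big)\|w\|^2.$$
With $c_1=\eta c/4$ and $a=c_1\sqrt n+\mu\|w\|^2/4$, these inequalities yield
$$\ell_z(\bar x)+a\le\phi(s)-c_1\sqrt n.$$
Finally, $\|\nabla f(z)\|^2\le2C^2+2L^2\|w\|^2\le8L^2a/\mu$ for large $n$. Lemma 3(a) bounds the probability by $\exp(-\mu a/(4L^2M^2))$, which has the required form. The last assertion follows from Lemma 3(b). ∎

Denser linearization points come from higher levels. However, those levels are themselves expensive unless they are close to $n$.

**Proposition 8.** There is a constant $c_3>0$ such that, for $s+\sqrt n\le\kappa\le n-\log n$, every certificate for level $\kappa$ has at least
$$\tfrac12\exp\big(c_3\min\{n-\kappa,\sqrt n\}\big)$$
points.

*Proof.* Put $k=\kappa-s$ and $u=n-\kappa$. We apply Lemma 4 in three cases, each with $r=o(1)$.

*Case 1: $k\le n^{0.8}$.* Let $j=\lceil2L(1+C^2/\mu)k/c^2\rceil$. By Lemma 5(b), there is a set $J\subset R$ of $j$ indices with $|g_i|\ge c\omega$. Let $\bar x$ minimize $f$ over the vectors supported in $S\cup J$. Then
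$$f(\bar x)\le f(x^*-g_J/L)\le f(x^*)-jc^2\omega^2/(2L).$$
Together with Lemma 6, this gives $\Gamma\ge k\omega^2$.

The normal equations give $\|\bar x-x^*\|\le\|g_J\|/\mu\le C\omega\sqrt j/\mu=o(1)$. Hence $\bar x$ lies in the box and $\|\bar x_J\|_1\le C\omega j/\mu$. Condition (3) holds with $r=C\omega j/(\mu k)=O(\omega)$. Therefore $\Gamma/r^2=\Omega(k)=\Omega(\sqrt n)$.

In the other two cases we take $\bar x=\hat x$. Every point of $\mathcal F_\kappa$ has at least $u$ zero entries. By Lemma 5(c), more than $u/2$ of these positions have $|\hat x_i|>cun^{-3/2}$. Thus
$$\Gamma\ge\mu c^2u^3/(4n^3).$$

*Case 2: $k>n^{0.8}$ and $u\le cn$.* Let $r=2Cun^{-3/2}$. At least $2u$ terms in (3) are at most $1/2$, so their total sum is at most $n-u$. Here $\Gamma/r^2=\Omega(u)$.

*Case 3: $k>n^{0.8}$ and $u>cn$.* Let $r=C\sqrt n/k$. Since $\|\hat x_R\|_1\le C\sqrt n$, the sum in (3) is at most $s+k$. Here $\Gamma=\Omega(1)$, so $\Gamma/r^2=\Omega(n^{0.6})$. ∎

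### 3.2. Lower bounds for warm-starting

**Theorem 9.** There is a constant $c_4>0$ such that the following holds with high probability. Consider any sequence of levels that contains $s$ and has largest member $n-u$, where $u\ge\log n$. Under each of the four initialization rules, OA takes at least
$$\exp\big(c_4\min\{u,\sqrt n\}\big)$$
iterations in total.

*Proof.* Every point of a pool was generated in its own iteration, except for the one initial point of the baseline. If $n-u\ge s+\sqrt n$, apply Proposition 8 to the final pool at level $n-u$.

Otherwise, every point generated in an iteration has at most $s+\sqrt n$ nonzero entries. Consider the final pool at level $s$. The initial point of the baseline at this level is $\hat x$, because $\hat x$ lies in the box and $\|\hat x\|_1\le sB+C\sqrt n\le sM$. Its cut function is the constant $f(\hat x)<\phi(s)$, so deleting it leaves a certificate. Apply Proposition 7.

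A smaller constant in the exponent absorbs the factor $1/2$ and the initial point. ∎

An example in [16] shows that starting at the optimal solution need not help. In the random model, such a start forces exponentially many iterations, because the cut at the optimum pushes all later iterates far away from it.

**Theorem 10.** There is a constant $c_5>0$ such that the following holds with high probability. Start OA at level $s$ with the optimal support $S$ and any pool of at most $\frac18e^{c_2\sqrt n}$ points, each with at most $s+\sqrt n$ nonzero entries. Then OA takes at least $\frac14e^{c_5n}$ iterations.

*Proof.* Let $\theta=\phi(s)-c_1\sqrt n$. Call $\Pr(\ell_z(\tilde x)\ge\theta)$ the *weight* of $z$, with $\tilde x$ from Proposition 7. The first iteration adds $z_S=x^*$, after which the pool has total weight at most $1/4$.

While the total weight is below $1/2$, Lemma 3(b) gives $LB<\theta$, and OA continues. Let $x$ and $T$ be the point and support returned by the MILP. Since $x^*$ is in the pool,
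$$\phi(s)+g^\top x=\ell_{x^*}(x)<\theta.$$
As $g_S=0$ and $\|g\|\le C$, this implies
$$c_1\sqrt n<|g^\top x|\le CM\sqrt{|T\setminus S|}.$$
Since $|S\setminus T|=|T\setminus S|$, the next linearization point satisfies
$$\|z_T-x^*\|^2\ge\frac{|S\setminus T|}4\ge\frac{c_1^2n}{4C^2M^2}.$$
Its weight is at most $e^{-c_5n}$, where $c_5=c_2c_1^2/(4C^2M^2)$. Raising the total weight to $1/2$ therefore takes at least $\frac14e^{c_5n}$ iterations. ∎

The initial points in Theorem 10 may come from other ridge parameters or even from other data. The theorem also limits cut selection, which [16] suggests as a way to control the size of the pool. Suppose that level $s$ has been solved on its own, and that at most $\frac18e^{c_2\sqrt n}$ of its cuts are kept. However they are selected, solving the identical problem again with cut-tightening takes exponentially many iterations.

The power $\sqrt n$ in the certificate bound of Proposition 7 is optimal up to logarithmic factors.

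**Proposition 11.** Suppose that $\|H-I\|\le1/(2+4M)$. With high probability, level $s$ has a certificate of $\exp(O(\sqrt n\log^{3/2}n))$ points supported in $S$.

*Proof.* Let $x\in\mathcal F_s$, $w=x-x^*$ and $D=\{i\in S\mid x_i=0\}$. If $D=\varnothing$, then $\ell_{x^*}(x)=\phi(s)$.

Otherwise $1\le|D|\le4\|w_S\|^2$. The vector $w_R$ has at most $|D|$ nonzero entries, each at most $M$ in absolute value. Hence
$$\|w_R\|\le2M\|w_S\|,\qquad|g^\top x|\le4CM\omega\|w_S\|^2.$$
The assumption on $H$ shows that $h=(Hw)_S$ satisfies $\|h\|\ge\|w_S\|/2$.

Put $j=\lceil128CM\omega n\rceil$. Let $J\subset S$ index the $j$ entries of $h$ that are largest in absolute value. Obtain $q$ by rounding the entries of $h_J/2$ to the nearest multiples of $1/n$. By (1) and $H\preceq2I$,
$$\begin{aligned}\ell_{x^*+q}(x)-\phi(s)&=g^\top x+q^\top h-\tfrac12q^\top Hq\\&\ge g^\top x+\tfrac14\|h_J\|^2-\|q-\tfrac12h_J\|^2\\&\ge\Big(\frac j{16n}-\frac j{n^2}-4CM\omega\Big)\|w_S\|^2\ \ge0.\end{aligned}$$
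Since $\|h\|\le4M\sqrt n$, only $n^{O(j)}$ vectors $q$ can occur. The points $x^*+q$, together with $x^*$, form the certificate. ∎

## 4. Warm-starting algorithm

### 4.1. Starting from the far end

By Theorem 9, an efficient sequence must visit a level close to $n$. We use the following one.

**Algorithm 1 (distant warm start).**

1. Solve level $n-1$ by OA, starting with an empty pool.
2. Solve the required levels with the cut-tightening rule.

The next theorem is deterministic. It holds for every differentiable, strictly convex $f$ that has a minimizer $\hat x$, so a ridge term is allowed. Let $z^i$ minimize $f$ on the hyperplane $x_i=0$.

**Theorem 12.** Suppose that $\hat x$ has no zero entry and that $\hat x,z^1,\dots,z^n$ lie in $[-M,M]^n$.

(a) Step 1 takes exactly $n$ iterations and produces the pool $\{z^1,\dots,z^n\}$.

(b) If $p$ indices satisfy $f(z^i)>\phi(\kappa)$, then level $\kappa$ takes at most $1+\binom{n-p}{\kappa-p}$ iterations in Step 2.

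*Proof.* (a) The support $[n]\setminus\{i\}$ gives the point $z^i$. The gradient there is a multiple of the $i$th unit vector, so $\ell_{z^i}(x)$ depends only on $x_i$.

Suppose that $z^j$ is not yet in the pool, and let $x$ be $\hat x$ with its $j$th entry set to zero. For every $z^i$ in the pool, strict convexity gives
$$\ell_{z^i}(x)=\ell_{z^i}(\hat x)<f(\hat x).$$
Hence $LB<f(\hat x)\le UB$, and by (2) the MILP returns an unused support. Once all $n$ supports have been used, (2) gives $LB\ge UB$.

(b) The MILP value is at most $\phi(\kappa)$. By (2), every returned support therefore contains all $p$ indices. There are $\binom{n-p}{\kappa-p}$ such supports, and each iteration after the first uses a different one. ∎

### 4.2. Performance in the random model

Define
$$\delta_i=\frac{\beta_i^2}{W_{ii}},\qquad\chi=\max_{i\ne j}\frac{|W_{ij}|}{W_{ii}}.$$
Thus $\delta_i$ is $\beta_i^2$ times the squared distance from column $i$ of $A$ to the span of the other columns.

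**Theorem 13.** Fix $\varepsilon>0$ and suppose that $M\ge(1+\chi)B+\varepsilon$. With high probability, Algorithm 1 with target level $s$ behaves as follows.

(a) If $\delta_i\ge\sigma^2(1-\rho)+\varepsilon$ for all $i\in S$, it takes at most $n+2$ iterations in total.

(b) If $\delta_i\le\sigma^2(1-\rho)-\varepsilon$ for all $i\in S$, it takes at least $\frac12e^{c_2\sqrt n}$ iterations.

In particular, (a) applies to every design in the model when $\sigma^2(1-\rho)<\mu$ and $M>(1+\sqrt{L/\mu})B$.

*Proof.* With $e_i$ the $i$th unit vector, direct calculation gives
$$z^i=\hat x-\frac{\hat x_i}{W_{ii}}We_i,\qquad f(z^i)=f(\hat x)+\frac{\hat x_i^2}{2W_{ii}},\qquad\ell_{z^i}(x)=f(z^i)-\frac{\hat x_ix_i}{W_{ii}}.$$
We have $\mu\le1/W_{ii}\le L$. Also $\chi\le\sqrt{L/\mu}$, because $W_{ij}^2\le W_{ii}W_{jj}$. These bounds give the last assertion of the theorem. They also give
$$\|z^i\|_\infty\le(1+\chi)(B+C\omega)\le M,$$
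so Theorem 12 applies. By Lemmas 5(a) and 6, uniformly in $i$,
$$f(z^i)-\phi(s)=\tfrac12\big(\delta_i-\sigma^2(1-\rho)\big)+O(\omega).\tag{4}$$

(a) The right-hand side of (4) is positive exactly for $i\in S$. Theorem 12(b) with $p=s$ shows that Step 2 takes at most two iterations.

(b) Take $\tilde x$ from Proposition 7. We have $\hat x_i\tilde x_i\ge0$ for $i\in S$, while $\hat x_i\tilde x_i=O(\omega)$ and $\delta_i=0$ for $i\in R$. By (4), every realization satisfies $\ell_{z^i}(\tilde x)<\phi(s)$ for all $i$.

All other points of the final pool have at most $s$ nonzero entries. By Proposition 7 and Lemma 3(b) with $\theta=\phi(s)$, there are at least $\frac12e^{c_2\sqrt n}$ of them. ∎

**Remark 14 (Gaussian designs).** Let $A$ have independent $\mathcal N(0,1/N)$ entries, independent of $\xi$, with $N/n\to\alpha>1$. Its singular values lie in a fixed interval of positive numbers with probability $1-e^{-\Omega(n)}$ [3, Theorem II.13].

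Here $N/W_{ii}$ is chi-squared with $N-n+1$ degrees of freedom. The numbers $-W_{ij}/W_{ii}$ are the regression coefficients of column $i$ on the other columns. Given those columns, they are centered Gaussian with variance $O(1/n)$. Union bounds give $\chi=o(1)$ and $\delta_i=\beta_i^2(1-1/\alpha)+o(1)$.

For coefficients $\pm1$, every $M>1$ is therefore allowed, and the two cases of Theorem 13 meet at $\sigma^2(1-\rho)=1-1/\alpha$.

**Remark 15 (larger noise).** For every constant $\sigma$, a distant level still supplies a good pool if its points are computed directly. Fix an integer $u>8\sigma^2/\mu$, and start level $s$ with the pool $\{z_T\mid|T|=n-u\}$.

If $T$ omits $u$ indices of $S$, then $f(z_T)\ge f(\hat x)+\mu u/8>\phi(s)$. By (2), the MILP returns only supports that omit fewer than $u$ indices of $S$. OA therefore stops within $1+n^{2u}$ iterations. We do not claim that an OA run at level $n-u$ generates this whole pool.

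## 5. Conclusions and future research

For sparse regression, the closeness of two problems is a poor guide to the value of a warm start. In the regime of Theorem 13(a), the same instance has the following costs.

| Way of solving level $s$ | Total iterations |
|---|---|
| Cold start, or any sequence with levels at most $n-\sqrt n$ | $e^{\Omega(\sqrt n)}$ |
| Start at the optimal support with an empty pool | $e^{\Omega(n)}$ |
| Solve level $n-1$ first and keep its cuts | at most $n+2$ |

The reason is that a cut at a sparse point has many small slopes in the irrelevant features, which the MILP exploits together. A cut from level $n-1$ involves only one feature.

These results concern OA with a single epigraph constraint and at least as many observations as features. The instances are not intrinsically hard, since thresholding $\hat x$ identifies the optimal support.

Three questions remain open. First, does OA take $e^{\Omega(n)}$ iterations from every starting support? We have proved this only for the optimal one. Second, for larger noise, can some sequence of levels generate a pool as good as the one in Remark 15? Third, do other families, such as those from multiobjective optimization and model predictive control, contain cheap problems whose cuts solve the expensive ones?
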